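# Without a Unique Equilibrium, Anchor-Regularized FTRL Has Exponent 1/3 under Bandit Feedback with Martingale Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor-regularized follow-the-regularized-leader (AR-FTRL) is an uncoupled method for zero-sum matrix games with bandit feedback. If the Nash equilibrium is unique and fully mixed, its gap at the anchor updates is known to be $\widetilde O(T^{-1/2})$ in $L^2$, under any bounded martingale payoff noise. We determine how far this guarantee extends, allowing game-dependent constants as the original does. Full mixedness can be dropped: a unique equilibrium suffices for $\widetilde O(T^{-1/2})$. Uniqueness cannot. In a fixed $3\times2$ game, we construct mean-zero noise with history-dependent variance under which, with positive probability, the gap is $\widetilde\Omega(T^{-1/3})$ at every sufficiently late anchor update. We prove a matching $\widetilde O(T^{-1/3})$ bound for every game. The exponent $1/3$ comes from the regularized game itself: uniformly over anchors and bounded games, no bandit method approaches its solution with a better exponent at every step. Finally, $L^2$ cannot be replaced by any higher moment, even with stationary payoffs and a unique fully mixed equilibrium.

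## 1 Introduction

This paper concerns two players who learn a zero-sum matrix game while seeing only their own sampled actions and the realized payoff. The goal is *last-iterate convergence*, meaning that the strategies in use approach equilibrium without averaging. For general games, Fiegel et al. (2025; 2026) obtain the rate $\widetilde O(t^{-1/4})$. Here $\widetilde O$ and $\widetilde\Omega$ hide constants and powers of the logarithm of time.

Anonymous (2027) recently obtained a faster rate at selected times. Their method, AR-FTRL, spends each epoch on a game regularized toward an anchor, and then moves the anchor to its last iterate. At the epoch boundaries its gap is $\widetilde O(T^{-1/2})$ in $L^2$, provided that the equilibrium is unique and fully mixed. They leave the removal of this assumption open. There are reasons to expect that it can be removed: their theorem for noisy gradients does not need it, and their bandit experiments succeed without it.

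The difficulty is an action that is a best response but has probability zero at the target. If it is played with probability $\varepsilon$ for $N$ rounds, its payoff is estimated with error $(N\varepsilon)^{-1/2}$. A quadratic regularizer passes this error on to the probability itself, and the two balance at $\varepsilon=N^{-1/3}$. This calculation does not decide the question. Every game has equilibria with no such action, and a single reset can move the anchor toward them permanently. A counterexample must keep the anchors converging to a degenerate equilibrium through infinitely many epochs.

We make three contributions. As a warm-up, we show that $1/3$ is the optimal every-step exponent for the regularized game, and that the inner loop of AR-FTRL attains it (Theorems 5.1 and 5.2). Our main result then answers the open question in the feedback model in which it was posed. AR-FTRL has exponent $1/2$ whenever the equilibrium is unique and at least $1/3$ in every game (Theorem 6.1). A $3\times2$ game with history-dependent noise shows that $1/3$ is exact (Theorem 6.2). Lastly, we show that the gap has polynomial tails even under the original assumption, so the rate $\widetilde O(T^{-1/2})$ fails for every moment above the second (Theorem 7.1).

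**Table 1:** Gap of AR-FTRL at the epoch boundaries under bandit feedback. Constants may depend on the game. Each lower bound holds for some game in the class.

| Work | Equilibrium | Norm | Upper bound | Lower bound |
|---|---|---|---|---|
| Anonymous (2027) | Unique, fully mixed | $L^2$ | $\widetilde O(T^{-1/2})$ | |
| This work | Unique | $L^2$ | $\widetilde O(T^{-1/2})$ | |
| This work | Arbitrary | $L^2$ | $\widetilde O(T^{-1/3})$ | $\widetilde\Omega(T^{-1/3})$, history-dependent noise |
| This work | Unique | $L^\alpha$, $\alpha>2$ | $\widetilde O(T^{-1/\alpha})$ | $\Omega(T^{-(1+\gamma)/\alpha})$ for any $\gamma>0$, stationary noise |

## 2 Related Work

**Last iterates under bandit feedback.** Cai et al. (2023; 2025) and Fiegel et al. (2025; 2026) give rates for all games, with exponents up to $1/4$. Unlike ours, their bounds hold at every round and have constants independent of the matrix. Ito et al. (2025) give a game-dependent rate when the equilibrium is unique and pure. Hait et al. (2026) and Zhang (2026) reach exponent $1/2$ when the opponent's actions are observed. The lower bound of Fiegel et al. (2025) concerns guarantees at every round, so it does not restrict AR-FTRL. Indeed, at prescribed times one can obtain exponent $1/2$ in every game by playing the average of a no-regret run. Theorems 6.2 and 7.1 are therefore necessarily statements about the method.

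**Strict complementarity and noise.** We use the outer contraction of Anonymous (2027), which rests on Wei et al. (2021), and their way of combining a global and a local inner bound. Our potential is a Fenchel coupling (Mertikopoulos & Zhou, 2019), but for a different regularizer from the one the algorithm uses. Strict complementarity is familiar from dual averaging with bounded variance (Duchi & Ruan, 2021). Berthet & Perchet (2017) obtain fast rates for bandit optimization on the simplex when the optimum is interior. That controlling a martingale's variance can localize it is the theme of Gurel-Gurevich et al. (2014). Fan & Glynn (2021) show that underestimating a good arm gives optimized bandit algorithms heavy-tailed regret, and a similar mechanism drives Theorem 7.1.

## 3 Preliminaries

**Game and gap.** The row player minimizes $x^\top Ay$ over distributions $x$ on $m$ actions. The column player maximizes it over distributions $y$ on $n$ actions. Profiles $z=(x,y)$ form a set $\mathcal Z\subset\mathbb R^d$, where $d=m+n$, and each player's coordinates form a *block*. The linear map $F(z)=(Ay,-A^\top x)$ is skew-symmetric. We write $\mathcal Z^*$ for the set of Nash equilibria, and
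$$\mathrm{GAP}(z)=\max_j(A^\top x)_j-\min_i(Ay)_i .$$

**Feedback.** We keep the model of Anonymous (2027, Assumption 6.1).

**Assumption 3.1 (Bounded bandit feedback).** *Given the past, the actions $I,J$ are drawn independently from the current strategies. The payoff $R$ satisfies $|R|\le B$, and its mean given the past and $(I,J)$ is $A_{IJ}$.*

The noise is thus a martingale difference, and its variance may depend on the past. We call the payoffs *stationary* if their conditional law depends only on $(I,J)$.

**Additional notation.** Norms are Euclidean unless marked, $\Pi$ is the projection onto $\mathcal Z$, and $a_+=\max\{a,0\}$. We write $W\equiv W'$ if $W-W'$ is constant on each block. In that case $\Pi(W)=\Pi(W')$. Positive constants $c,C$ may change from line to line and never depend on time.

## 4 Anchor-Regularized FTRL

This section recalls the method. Throughout, $\mu,\eta>0$ are fixed with $\eta B<1$, and $\beta:=1/(\eta\mu)$.

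An epoch with anchor $r$ starts from $z_0=r$. In its round $s+1$, the players use $z_s$ and form the estimate
$$\widehat G_{s+1}=\Big(\frac{R}{x_{s,I}}e_I,\ -\frac{R}{y_{s,J}}e_J\Big),$$
whose conditional mean is $F(z_s)$. For $s\ge1$, the update is
$$W_s=sr-\frac1\mu\sum_{j=1}^s\widehat G_j,\qquad z_s=\arg\max_{z\in\mathcal Z}\Big\{\langle W_s,z\rangle-\frac s2\|z\|^2+\beta\sum_i\log z_i\Big\}.$$
Its optimality condition is
$$W_s\equiv U_s,\qquad\text{where }U_{s,i}:=sz_{s,i}-\beta/z_{s,i}.\tag{1}$$

The first anchor $r^1$ is uniform. Epoch $k$ lasts $N_k=\lceil e^{\sqrt{k+1}}\rceil$ rounds, and its last iterate becomes $r^{k+1}$. Thus $r^{k+1}$ is the profile played after $T_k=N_1+\dots+N_k$ observations. The schedule satisfies (see Anonymous, 2027, equation (25))
$$N_{k+1}/N_k\to1,\qquad k\le\log^2T_k,\qquad T_k/(4\log T_k)\le N_k\le T_k.\tag{2}$$

The *target* of an epoch is the saddle point $p=P(r)$ of
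$$x^\top Ay+\tfrac\mu2\|x-r_x\|^2-\tfrac\mu2\|y-r_y\|^2.$$
We use the following deterministic facts.

**Lemma 4.1 (Anonymous, 2027, Lemmas A.2, A.3, C.4 and their proofs).** *In every game, $P$ is $1$-Lipschitz and fixes each equilibrium. There is $q<1$ such that, for all $r\in\mathcal Z$ and $z^*\in\mathcal Z^*$,*
$$\operatorname{dist}(p,\mathcal Z^*)\le q\operatorname{dist}(r,\mathcal Z^*),\qquad\|p-z^*\|^2+\|p-r\|^2\le\|r-z^*\|^2 .$$
*Moreover, $\mathrm{GAP}(z)\le\sqrt2\|A\|\operatorname{dist}(z,\mathcal Z^*)$ for all $z\in\mathcal Z$.*

Define the *slack* $\Delta$ as the vector with $\Delta\equiv F(p)/\mu+p-r$ whose minimum on each block is zero. Optimality of $p$ gives $\Delta_ip_i=0$. Hence
$$\langle F(p)/\mu+p-r,\,z-p\rangle=\langle\Delta,z\rangle\ge0,\qquad z\in\mathcal Z.\tag{3}$$

## 5 Warm-up: A Single Epoch

We first fix an anchor with positive coordinates. Call coordinate $i$ *silent* if $\widehat G_{s,i}=0$ almost surely for all $s\le N$.

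### 5.1 The optimal inner rate

**Theorem 5.1 (Inner-loop bounds).** *Suppose Assumption 3.1 holds. There is $C$, depending only on $d,\mu,\eta,B$, such that for every $N\ge1$:*

*(a) $\mathbb E\|z_N-p\|^2\le CN^{-2/3}$.*

*(b) If $\kappa\in(0,1]$ and $\max\{p_i,\Delta_i\}\ge\kappa$ for every coordinate that is not silent, then*
$$\mathbb E\|z_N-p\|^2\le\frac{C\log^3(eN)}{\kappa N}.$$

The corresponding bounds of Anonymous (2027) have order $N^{-1/2}$ in general and $\log(eN)/(\rho^2N)$ when all $p_i\ge\rho$. Part (a) cannot be improved by replacing the inner loop.

**Theorem 5.2 (Lower bound for every inner solver).** *There is $c=c(\mu,B)>0$ with the following property. For every $N$ there is an anchor with positive coordinates such that any rule for choosing $z_0,\dots,z_N$ from past actions and payoffs satisfies*
$$\mathbb E\|z_N-p\|+\frac1N\sum_{s<N}\mathbb E\|z_s-p\|\ge cN^{-1/3}$$
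*on some $2\times1$ game with stationary payoffs in $\{-B,B\}$.*

In particular, a distance guarantee of order $s^{-a}$ at every step, uniform over anchors and bounded games, requires $a\le1/3$.

### 5.2 Proof sketch

The algorithm's own potential is most sensitive to coordinates of size $s^{-1/2}$, and this causes the earlier $N^{-1/2}$ bound. We instead follow a *shadow iterate* $\tilde z_s=\Pi(W_s/(s-a_s))$, where $a_s$ is a delay used only in the analysis. The shadow lies within $O(a_s/s)$ of $z_s$. It sets to zero the coordinates below a threshold of order $a_s/s$. Since $\eta B<1$, their importance-weighted jumps add nothing to its potential.

The cost per round becomes $O(a_s^2/s^2+1/a_s)$, and $a_s\asymp s^{2/3}$ gives (a). For (b), we use logarithmically many delays of order $\sqrt s$, in the manner of a De Giorgi iteration. The variance at each level is paid for by half the drift at the preceding level. Appendices A and B contain the proofs.

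## 6 Main Result: Removing the Equilibrium Assumption

### 6.1 Convergence guarantees

**Theorem 6.1 (Rates without full mixedness).** *Suppose Assumption 3.1 holds, and run AR-FTRL. There is a game-dependent constant $C$ such that, for all $k\ge1$,*
$$\big(\mathbb E[\mathrm{GAP}(r^{k+1})^2]\big)^{1/2}\le\begin{cases}C\,T_k^{-1/3}\log^{1/3}T_k&\text{in every game},\\ C\,T_k^{-1/2}\log^2T_k&\text{if the equilibrium is unique.}\end{cases}$$
*The same bounds hold for $\operatorname{dist}(r^{k+1},\mathcal Z^*)$.*

The second case allows any support, so it covers almost every matrix.

### 6.2 A matching example

Consider the game
$$A=B\begin{bmatrix}0&0\\1&-1\\-1/2&1/2\end{bmatrix}.\tag{4}$$
Its value is zero. A row strategy is optimal exactly when $2x_2=x_3$, and the only optimal column strategy is uniform. Hence
$$\mathcal Z^*=\{\bar z+\lambda v:0\le\lambda\le1\},\qquad\bar z=(0,\tfrac13,\tfrac23,\tfrac12,\tfrac12),\qquad v=(1,-\tfrac13,-\tfrac23,0,0).$$
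All equilibria other than the two endpoints are fully mixed. We add noise to the first row only:
$$R_t=A_{I_tJ_t}+\sigma_t\xi_t\mathbf 1\{I_t=1\}.\tag{5}$$
Here the $\xi_t$ are independent fair signs, and $\sigma_t\in[0,B]$ is a function of the earlier actions and payoffs. Every such process satisfies Assumption 3.1.

**Theorem 6.2 (The exponent $1/3$ is exact).** *For all $\mu,\eta>0$ with $\eta B<1$, there are amplitudes $(\sigma_t)$ in (5) and an index $k_0$ such that AR-FTRL on the game (4) satisfies*
$$\Pr\Big(\mathrm{GAP}(r^{k+1})\ge\frac{B}{8\,T_k^{1/3}\log^{12}T_k}\ \text{ for all }k\ge k_0\Big)>0 .$$

One game and one noise process serve for all horizons. The bound therefore cannot be absorbed into a game-dependent constant. It rules out any exponent above $1/3$ in $L^2$, in expectation, in probability and almost surely.

### 6.3 Proof sketch

Let $\varepsilon_k=k^{-6}N_k^{-1/3}$. We keep the anchors within $O(\varepsilon_k)$ of the endpoint $\bar z$, but at distance $\Omega(\varepsilon_k)$ from $\mathcal Z^*$.

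**(1) Noise as a control.** Near $\bar z$, row 1 has a very large importance weight. We switch on its noise shortly before the epoch ends, and switch it off when its cumulative estimate reaches a chosen level. This martingale is very likely to reach the nearby level before it makes a long excursion. With probability $1-O(k^{-2})$, the first coordinate of the next anchor then lands near $\varepsilon_k$ or $3\varepsilon_k$, as we choose.

**(2) Confinement and gap.** The control moves the profile in a direction transverse to $\mathcal Z^*$, so one of the two choices leaves a gap of order $\varepsilon_k$. Both choices nearly project the target onto the face $x_1=0$. This projection, composed with $P$, contracts toward $\bar z$.

**(3) Starting the induction.** If the first finitely many signs are all positive, the algorithm sees a different game, whose unique equilibrium is $\bar z$. Theorem 6.1 then brings the anchor close enough to $\bar z$ for Step (1) to apply.

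Appendices C and D prove Theorems 6.1 and 6.2.

## 7 Higher Moments

For a unique equilibrium, Chebyshev's inequality bounds the probability of a constant gap by $\widetilde O(1/T)$. This exponent is sharp.

**Theorem 7.1 (Polynomial tails).** *Fix $\mu,\eta>0$ with $\eta B<1$, and let $\gamma>0$. There is a $2\times2$ game with a unique fully mixed equilibrium and stationary payoffs in $\{-B,B\}$ such that, for some $c>0$ and all large $k$, AR-FTRL satisfies*
$$\Pr\big(\mathrm{GAP}(r^{k+1})\ge c\big)\ge c\,T_k^{-1-\gamma}.$$

Since the gap is bounded, Theorem 6.1 gives the $L^\alpha$ rate $\widetilde O(T^{-1/\alpha})$ for $\alpha\ge2$ when the equilibrium is unique. By Theorem 7.1, no larger exponent holds throughout this class. With $\mu$ and $\eta$ fixed, it also excludes any polynomial rate that holds with probability $1-\delta$ at a polylogarithmic cost in $1/\delta$. To see this, take $\gamma<1$ and $\delta=T^{-2}$. The proof is in Appendix E.

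## 8 Conclusion and Limitations

The $L^2$ guarantee of AR-FTRL extends to every game with a unique equilibrium. Over all games and all bounded martingale noise, its exponent is exactly $1/3$. The square-root rate does not extend to higher moments.

Theorem 6.2 uses history-dependent variance, which the original model allows. With stationary payoffs and multiple equilibria, we prove only the $\widetilde O(T^{-1/3})$ upper bound, and exponent $1/2$ remains possible. The construction is also asymptotic: its starting epoch is very large and its probability is very small.

## A Proofs for Theorem 5.1

In this appendix, constants depend only on $d,\mu,\eta,B$. Note that $\|A\|\le dB$ and $\mathbb E\|\widehat G_s\|_1\le dB$. We write $\mathbb E_s$ for expectation given the first $s$ rounds of the epoch.

Let $K_0=\max\{1,2d\sqrt\beta\}$. A *delay* is a sequence $a_s=Ks^{1/2}$ or $a_s=Ks^{2/3}$ with $K\ge K_0$. We use it for $s\ge s_0$, where $s_0\ge1$ satisfies $a_{s_0}\le s_0/2$. Put $t_s=s-a_s\ge s/2$ and
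$$f_s(z)=\langle W_s,z-p\rangle-\frac{t_s}2\big(\|z\|^2-\|p\|^2\big),\qquad H_s=\max_{z\in\mathcal Z}f_s(z).$$
The maximizer is $\tilde z_s=\Pi(W_s/t_s)$. By (1),
$$t_s\tilde z_{s,i}=(U_{s,i}-\Theta_s)_+,$$
where the threshold $\Theta_s$ of the block containing $i$ solves $\sum_{j\in\text{block}}(U_{s,j}-\Theta_s)_+=t_s$. Define the drift
$$\Phi_s=\tfrac14\|\tilde z_s-p\|^2+\langle\Delta,\tilde z_s\rangle\ge0.$$
Separating the cases $z_{s,i}\le\sqrt{\beta/s}$ and $z_{s,i}>\sqrt{\beta/s}$ gives
$$sz_{s,i}-\sqrt{\beta s}\le(U_{s,i})_+\le sz_{s,i}.\tag{6}$$

### A.1 Proof of Theorem 5.1

Both parts follow from one lemma.

**Lemma A.1 (Shadow potential).** *We have $\mathbb EH_{s_0}\le Cs_0$. For $s\ge s_0$, we have $H_s\ge0$, $\Theta_s\ge a_s/(2d)$, $\tilde z_{s,i}\le2z_{s,i}$, and*
$$\|z_s-p\|^2\le\frac{8H_s}s+\frac{32a_s^2}{s^2},\qquad\beta\sum_i\frac{p_i}{z_{s,i}}\le H_s+2\sqrt{\beta s}.\tag{7}$$
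*Moreover, for $s_0\le s<N$,*
$$\mathbb E_sH_{s+1}\le H_s-\Phi_s+C\frac{a_s^2}{s^2}+2\beta^2\sum_{i\text{ not silent}}\frac{\mathbf 1\{sz_{s,i}>\Theta_s\}}{sz_{s,i}}.\tag{8}$$

**Part (a).** Take $a_s=K_0s^{2/3}$ and $s_0=\lceil(2K_0)^3\rceil$. The last term of (8) is at most $4\beta^2d^2/a_s$. Summing gives $\mathbb EH_N\le CN^{1/3}$ for $N\ge s_0$, and (7) proves (a). For $N<s_0$, use $\|z_N-p\|^2\le4$.

For later use, the second inequality in (7) also gives
$$\mathbb E\sum_i\frac{p_i}{z_{N,i}}\le C\sqrt N\qquad\text{for }N\ge\lceil(2K_0)^3\rceil.\tag{9}$$

**Part (b).** Set
$$K=\max\{K_0,\,12\beta d/\sqrt\kappa\},\qquad J=\lceil\log_2N\rceil+2,\qquad s_0=\lceil(2JK)^2\rceil.$$
If $N\le s_0$, the claim follows from $\|z_N-p\|^2\le4s_0/N$. Otherwise, use the delays $a^{(j)}_s=jK\sqrt s$ for $j=1,\dots,J$, and mark the associated quantities by superscripts.

Fix $j\ge2$. On a block, $\Theta\mapsto\sum_i(U_{s,i}-\Theta)_+$ is nonincreasing and $d$-Lipschitz. Hence
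$$\Theta_s^{(j)}\ge\Theta_s^{(j-1)}+K\sqrt s/d.$$
Suppose that $i$ is not silent and $sz_{s,i}>\Theta^{(j)}_s$. Write $h=\tilde z^{(j-1)}_{s,i}$. By (6) and $\sqrt\beta\le K/(2d)$,
$$sh\ge(U_{s,i}-\Theta^{(j-1)}_s)_+\ge K\sqrt s/(2d).$$
Also $sz_{s,i}\ge K\sqrt s/(2d)$. Multiplying these inequalities yields
$$\frac1{sz_{s,i}}\le\frac{4d^2}{K^2}\,h.$$
At least one of three cases applies.

- If $\Delta_i\ge\kappa$, then $h\le\Delta_ih/\kappa$.
- If $p_i\ge\kappa$ and $h\le\kappa/2$, then $h\le2(h-p_i)^2/\kappa$.
- If $h>\kappa/2$, then $z_{s,i}\ge\kappa/4$, so $1/(sz_{s,i})\le4/(\kappa s)$.

Therefore, the last term of (8) at level $j$ is at most
$$\frac{8\beta^2d}{\kappa s}+\frac{64\beta^2d^2}{K^2\kappa}\Phi^{(j-1)}_s\le\frac C{\kappa s}+\frac12\Phi_s^{(j-1)}.$$
Let $Q_j=\sum_{s=s_0}^{N-1}\mathbb E\Phi^{(j)}_s$. Since $K^2\le C/\kappa$, summing (8) gives
$$\mathbb EH^{(j)}_N+Q_j\le\Gamma+\tfrac12Q_{j-1},\qquad\Gamma:=CJ^2\log(eN)/\kappa .$$
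Starting from $Q_1\le CN$, we obtain $Q_{J-1}\le2\Gamma+C$, and then $\mathbb EH_N^{(J)}\le2\Gamma+C$. Inequality (7) at level $J$ proves (b). ∎

### A.2 Proof of Lemma A.1

**Thresholds.** The initial bound follows from $H_s\le\|W_s\|_1+s$. By (6), each block satisfies
$$\sum_i(U_{s,i})_+\ge s-d\sqrt{\beta s}\ge t_s+a_s/2.$$
Hence $\Theta_s\ge a_s/(2d)>0$, which gives $t_s\tilde z_{s,i}\le sz_{s,i}$. These nonnegative differences sum to $a_s$ on each block, so
$$\|z_s-\tilde z_s\|\le\|z_s-\tilde z_s\|_1\le4a_s/s.\tag{10}$$

Put $\nu_i=(\Theta_s-U_{s,i})_+$. Then $\nu_i\tilde z_{s,i}=0$ and $\nabla f_s(\tilde z_s)\equiv-\nu$. Consequently,
$$f_s(z)=H_s-\langle\nu,z\rangle-\frac{t_s}2\|z-\tilde z_s\|^2,\qquad z\in\mathcal Z.\tag{11}$$
Since $f_s(p)=0$, we have
$$H_s=\langle\nu,p\rangle+\frac{t_s}2\|p-\tilde z_s\|^2\ge0.$$
With (10), this proves the first inequality in (7). Next,
$$\nu_i\ge\Theta_s-sz_{s,i}+\beta/z_{s,i}.\tag{12}$$
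Splitting again at $z_{s,i}=\sqrt{\beta/s}$ gives $\beta/z_{s,i}\le\nu_i+\sqrt{\beta s}$. This proves the second inequality in (7).

**Drift.** Let $\omega=t_{s+1}-t_s$, so that $0\le1-\omega\le a_s/s\le1/2$. The function
$$\varphi(z):=f_{s+1}(z)-f_s(z)=\langle r-\widehat G_{s+1}/\mu,\,z-p\rangle-\frac\omega2\big(\|z\|^2-\|p\|^2\big)$$
is concave. By (3) and the skew-symmetry of $F$,
$$\mathbb E_s\varphi(\tilde z_s)=-\langle\Delta,\tilde z_s\rangle-\frac12\|\tilde z_s-p\|^2-\frac1\mu\langle F(z_s-\tilde z_s),\tilde z_s-p\rangle+\frac{1-\omega}2\big(\|\tilde z_s\|^2-\|p\|^2\big).$$
By (10), the last two terms total at most $C(a_s/s)\|\tilde z_s-p\|$. Young's inequality gives
$$\mathbb E_s\varphi(\tilde z_s)\le-\Phi_s+Ca_s^2/s^2.$$

**Stability.** Let $\zeta=\nabla\varphi(\tilde z_s)$, so that $|\zeta_i|\le1+|\widehat G_{s+1,i}|/\mu$. For $z\in\mathcal Z$, we have $\nu_iz_i=\nu_i|z_i-\tilde z_{s,i}|$. We use (11) and the concavity of $\varphi$, and then maximize over each coordinate separately:
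$$H_{s+1}-H_s-\varphi(\tilde z_s)\le\sum_i\frac{(|\zeta_i|-\nu_i)_+^2}{2t_s}\le\frac2s\sum_i\Big[1+\big(|\widehat G_{s+1,i}|/\mu-\nu_i\big)_+^2\Big].$$
Because $\eta B<1$, we have $|\widehat G_{s+1,i}|/\mu\le\beta/z_{s,i}$. By (12), the last positive part therefore vanishes whenever $sz_{s,i}\le\Theta_s$. It also vanishes for silent coordinates.

Any other coordinate is sampled with probability $z_{s,i}$, so its squared positive part has conditional mean at most $\beta^2/z_{s,i}$. Finally, $1/s\le a_s^2/s^2$. Adding the drift bound proves (8). ∎

## B Proof of Theorem 5.2

Let $\varepsilon=N^{-1/3}/4$ and $\theta=\min\{B/2,\mu\}N^{-1/3}$. Use the row anchor $(\varepsilon,1-\varepsilon)$ and the games $A^0=(0,0)^\top$ and $A^1=(-\theta,0)^\top$. The first coordinates of their targets are $p^0_1=\varepsilon$ and $p^1_1=\varepsilon+\theta/(2\mu)$.

If $N^{-1}\sum_{s<N}\mathbb E_0\|z_s-p^0\|\ge\varepsilon$, we are done. Otherwise, the expected number of samples of row 1 under $A^0$ is at most $2N\varepsilon$. Each contributes
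$$-\tfrac12\log(1-\theta^2/B^2)\le\theta^2/B^2$$
to the Kullback–Leibler divergence between the two histories, and row 2 contributes nothing. The divergence is thus at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence
$$\mathbb E_0|z_{N,1}-p^0_1|+\mathbb E_1|z_{N,1}-p^1_1|\ge\frac34\cdot\frac\theta{2\mu},$$
and one of the two games gives the claim. ∎

## C Proof of Theorem 6.1

We use an elementary fact. Suppose $u_{k+1}\le q'u_k+b_k$ for all large $k$, where $0\le q'<1$, $b_k>0$ and $b_{k+1}/b_k\to1$. Then $u_{k+1}=O(b_k)$. Indeed, $u_{k+1}/b_k$ eventually satisfies a recursion with coefficient at most $(1+q')/2$ and additive term $1$.

Let $u_k=(\mathbb E\operatorname{dist}(r^k,\mathcal Z^*)^2)^{1/2}$. Lemma 4.1 and Minkowski's inequality give
$$u_{k+1}\le qu_k+\big(\mathbb E\|r^{k+1}-P(r^k)\|^2\big)^{1/2}.$$
Applying Theorem 5.1(a) conditionally on the past yields $u_{k+1}=O(N_k^{-1/3})$.

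Now suppose $\mathcal Z^*=\{z^*\}$. Every matrix game has an equilibrium at which each action either has positive probability or is not a best response (Goldman & Tucker, 1956). Here that equilibrium is $z^*$, so $\min_i\max\{p_i,\Delta_i\}>0$ at $r=z^*$. Both $p$ and $\Delta$ are continuous in $r$. Hence this minimum is at least some $\kappa\in(0,1]$ whenever $\|r-z^*\|\le\delta$, for some $\delta>0$.

Use Theorem 5.1(b) inside this ball and Theorem 5.1(a) outside it. By Markov's inequality,
$$\mathbb E\|r^{k+1}-P(r^k)\|^2\le\frac{C\log^3(eN_k)}{\kappa N_k}+CN_k^{-2/3}\frac{u_k^2}{\delta^2}.$$
Thus
$$u_{k+1}\le(q+CN_k^{-1/3})u_k+CN_k^{-1/2}\log^{3/2}(eN_k),$$
which gives $u_{k+1}=O(N_k^{-1/2}\log^{3/2}N_k)$. In both cases, (2) converts $N_k$ to $T_k$, and Lemma 4.1 converts distance to gap. ∎

## D Proofs for Theorem 6.2

In this appendix, $A$ is the game (4), and coordinate 1 is the noisy row. Put
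$$\varepsilon_k=k^{-6}N_k^{-1/3},\qquad w=(1,-\tfrac12,-\tfrac12,0,0),\qquad g=(0,2,-1,0,0).$$
Direct computation gives, for all $z\in\mathcal Z$,
$$F(\bar z)=0,\quad F_1(z)=0,\quad\langle v,F(z)\rangle=0,\quad w\equiv\tfrac32e_1,\quad\langle g,w\rangle=-\tfrac12,\quad\mathrm{GAP}(z)\ge\tfrac B2|\langle g,z\rangle|.\tag{13}$$

### D.1 Proof of Theorem 6.2

The first lemma provides confinement near $\bar z$.

**Lemma D.1 (Contraction toward the endpoint).** *There is $\bar q\in(0,1)$ such that every $r\in\mathcal Z$ and its target $p$ satisfy $\|p-p_1w-\bar z\|\le\bar q\|r-\bar z\|$.*

Set $L=5/(1-\bar q)$. The second lemma provides the control.

**Lemma D.2 (Steering one epoch).** *There is $C$ such that the following holds for all large $k$. Suppose the anchor of epoch $k$ satisfies $\|r-\bar z\|\le L\varepsilon_k$, and let $\theta\in\{\varepsilon_k,3\varepsilon_k\}$. Then the amplitudes in that epoch can be chosen so that, with conditional probability at least $1-C/k^2$,*
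$$\|r^{k+1}-p-(\theta-p_1)w\|\le C\varepsilon_k/k.\tag{14}$$

**Initialization.** Let $A'$ be $A$ with its first row replaced by $(B,B)$, and give it noiseless payoffs. The profile $\bar z$ is an equilibrium of $A'$, with value zero. Rows 2 and 3 force every optimal column strategy to be uniform. Row 1 is not a best response to that strategy, so optimal row strategies have $x_1=0$ and then $2x_2=x_3$. Thus $\bar z$ is the unique equilibrium of $A'$.

By Theorem 6.1, AR-FTRL on $A'$ has $\mathbb E\|r^{k_0}-\bar z\|^2\le\varepsilon_{k_0}^2$ for all large $k_0$. Some finite history of positive probability therefore ends with $\|r^{k_0}-\bar z\|\le\varepsilon_{k_0}$. Set $\sigma_t=B$ before epoch $k_0$. The same history of actions and payoffs then has positive probability under (5), and it produces the same anchor.

**Induction.** Suppose that $k\ge k_0$ and $\|r^k-\bar z\|\le L\varepsilon_k$. By (13), the two possible values of $\langle g,p+(\theta-p_1)w\rangle$ differ by $\varepsilon_k$. Choose $\theta$ so that its absolute value is at least $\varepsilon_k/2$, and apply Lemma D.2. If the anchor does not satisfy the supposed bound, set $\sigma_t=0$ for the epoch.

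When (14) holds and $k_0$ is large, (13) gives $\mathrm{GAP}(r^{k+1})\ge B\varepsilon_k/8$. Lemma D.1 also gives
$$\|r^{k+1}-\bar z\|\le\big(\bar qL+3\sqrt{3/2}+C/k\big)\varepsilon_k\le(L-1)\varepsilon_k\le L\varepsilon_{k+1},$$
where the last step uses $\varepsilon_{k+1}/\varepsilon_k\to1$.

Given the initial history, all epochs therefore succeed with probability at least $\prod_{k\ge k_0}(1-C/k^2)>0$. By (2), $\varepsilon_k\ge T_k^{-1/3}\log^{-12}T_k$. ∎

### D.2 Proof of Lemma D.1

We have $\|w\|^2=3/2$ and $\langle w,p-\bar z\rangle=3p_1/2$. Lemma 4.1 then gives
$$\|p-p_1w-\bar z\|^2=\|p-\bar z\|^2-\tfrac32p_1^2\le\|r-\bar z\|^2-\|r-p\|^2-\tfrac32p_1^2.\tag{15}$$
Let $h=\operatorname{dist}(p,\mathcal Z^*)$. The same lemma gives $h\le q(h+\|r-p\|)$, so $h\le C\|r-p\|$. The equilibrium nearest to $p$ is $\bar z+\lambda v$ with $0\le\lambda\le p_1+h$. Hence
$$\|r-\bar z\|\le\|r-p\|+h+\lambda\|v\|\le C(\|r-p\|+p_1).$$
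The terms subtracted in (15) are therefore at least a fixed positive fraction of $\|r-\bar z\|^2$. ∎

### D.3 Proof of Lemma D.2

Write $N=N_k$ and $\varepsilon=\varepsilon_k$, and put
$$\ell=\lceil N/k^5\rceil,\qquad S=N-\ell,\qquad\delta=N\varepsilon/k,\qquad b=k^4N\varepsilon.$$
We take $k$ large throughout. Both $N\varepsilon^2$ and $1/\varepsilon$ grow faster than every power of $k$. By Lemma 4.1, $\|p-\bar z\|\le L\varepsilon$, so $p_i\ge1/4$ for $i\ne1$.

We will use the bound
$$\|z_s-\Pi(W_s/s)\|^2\le d\beta/s.\tag{16}$$
To prove it, let $\pi=\Pi(W_s/s)$. By (1),
$$\langle z_s-W_s/s,\,z_s-\pi\rangle=\frac\beta s\sum_i\Big(1-\frac{\pi_i}{z_{s,i}}\Big)\le\frac{d\beta}s.$$
Subtracting the projection inequality $\langle\pi-W_s/s,z_s-\pi\rangle\ge0$ gives (16).

**The quiet phase.** Set $\sigma=0$ for the first $S$ rounds. Coordinate 1 is then silent, so Theorem 5.1(b) with $\kappa=1/4$ gives
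$$\mathbb E\|z_S-p\|^2\le C\log^3(eN)/N.$$
By (13), $\mathbb E\langle v,W_S\rangle=S\langle v,r\rangle$. The vector $v$ sums to zero on each block. Taking its inner product with (1) and using (9), we obtain
$$\beta\,\mathbb E\frac1{z_{S,1}}=S\,\mathbb E\langle v,z_S-r\rangle+\beta\,\mathbb E\Big[\frac1{3z_{S,2}}+\frac2{3z_{S,3}}\Big]\le CN\varepsilon .$$
By Markov's inequality, with probability at least $1-C/k^2$,
$$\|z_S-p\|\le\varepsilon/k\qquad\text{and}\qquad1/z_{S,1}\le k^2N\varepsilon.\tag{17}$$
From now on, condition on a history satisfying (17).

**The control.** For $S\le s\le N$, define
$$X_s=U_{S,1}-\frac1\mu\sum_{j=S+1}^s\widehat G_{j,1},\qquad X^*=N\Big(p_1+\frac32(\theta-p_1)\Big),\qquad D_s=|X_s-X^*|.$$
By (17), $D_S\le Ck^2N\varepsilon<b$. In the round in which $z_s$ is played, use
$$\sigma=\min\{B,\ \mu z_{s,1}D_s\}\,\mathbf 1\{D_s>\delta\}.$$
While $D_s>\delta$, the process $X$ moves by $\pm\min\{B/(\mu z_{s,1}),D_s\}$, with probability $z_{s,1}/2$ for each sign. It never crosses $X^*$. Hence $D$ is a nonnegative martingale with $D_{s+1}\le2D_s$, and it stays constant once it is at most $\delta$.

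Let $M_s$ be the martingale $\sum_{j=S+1}^s(\widehat G_j-F(z_{j-1}))$ with its first coordinate replaced by zero. Let $\tau$ be the first $s\in[S,N]$ at which $D_s\ge b$ or $\|M_s\|\ge\delta$. Put $\tau=\infty$ if there is no such time.

**The trajectory before $\tau$.** By (1) at time $S$,
$$W_s/s\equiv\overline W_s:=p+(X_s/s-p_1)e_1+E_s/s,\tag{18}$$
where $E_{s,1}=(s-S)r_1$ and, for $i\ne1$,
$$E_{s,i}=S(z_{S,i}-p_i)-\frac\beta{z_{S,i}}+(s-S)(r_i-p_i)-\frac1\mu\Big(\sum_{j=S}^{s-1}F_i(z_j)+M_{s,i}\Big).$$
We claim that, for $S\le s\le N$ with $s<\tau$,
$$\|E_s\|\le C\delta,\qquad\|z_s-\bar z\|\le3k^4\varepsilon,\qquad z_{s,1}\ge c/b.\tag{19}$$
Assume the middle bound at all earlier times in $[S,s)$. Since $F(\bar z)=0$, we have
$$\sum_{j=S}^{s-1}\|F(z_j)\|\le3\|A\|\ell k^4\varepsilon\le C\delta.$$
The remaining terms of $E_s$ are $O(\delta)$ by (17), the bound on the anchor, and $s<\tau$. This proves the first bound, with a constant independent of $s$.

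Next, $|X_s|\le b+CN\varepsilon$ and $s\ge N/2$ give $\|\overline W_s-\bar z\|\le2k^4\varepsilon+C\varepsilon$. The middle bound follows from (16). In particular, $z_{s,i}\ge1/4$ for $i\ne1$. Finally, subtracting the first two coordinates in (1) gives
$$\frac\beta{z_{s,1}}=\frac\beta{z_{s,2}}+s\langle e_1-e_2,\,z_s-\overline W_s\rangle\le Cb.$$
This completes the induction.

**Probability of failure.** The maximal inequality for nonnegative martingales gives
$$\Pr\big(\max_sD_s\ge b\big)\le D_S/b\le C/k^2.$$
Before $\tau$, the increments of $M$ are bounded by a constant. Therefore
$$\Pr\big(\|M_{\tau\wedge N}\|\ge\delta\big)\le C\ell/\delta^2\le C/k^2.$$
Thus $\Pr(\tau<\infty)\le C/k^2$.

If $s<\tau$ and $D_s>\delta$, then (19) bounds the conditional variance of the next increment of $D$ from below:
$$\min\Big\{\frac{B^2}{\mu^2z_{s,1}},\ z_{s,1}D_s^2\Big\}\ge c\min\Big\{\frac1{k^4\varepsilon},\ \frac{N\varepsilon}{k^6}\Big\}=\frac c{k^4\varepsilon}.$$
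The expected sum of the conditional variances up to $\tau\wedge N$ is at most
$$\mathbb ED_{\tau\wedge N}^2\le2b\,\mathbb ED_{\tau\wedge N}=2bD_S\le Ck^6N^2\varepsilon^2.$$
On the event $\{\tau=\infty,\ D_N>\delta\}$, the variance bound applies in all $\ell$ rounds. This event therefore has probability at most
$$\frac{Ck^6N^2\varepsilon^2\cdot k^4\varepsilon}{\ell}\le Ck^{15}N\varepsilon^3=\frac C{k^3}.$$

**The last iterate.** Outside these failure events, $D_N\le\delta$ and $\|E_N\|\le C\delta$. By (18), $\overline W_N$ is within $C\varepsilon/k$ of
$$p+\tfrac32(\theta-p_1)e_1\equiv p+(\theta-p_1)w.$$
The point on the right lies in $\mathcal Z$. Nonexpansiveness of $\Pi$ and (16) now give (14). ∎

## E Proof of Theorem 7.1

For a small $\rho\in(0,1/2)$ to be chosen, let
$$A=\rho B\begin{bmatrix}1-\rho&-(1-\rho)\\-\rho&\rho\end{bmatrix},$$
with stationary payoffs in $\{-B,B\}$. For every action pair, each sign has probability at least $1/4$. The unique equilibrium is $x^*=(\rho,1-\rho)$, $y^*=(1/2,1/2)$, and $\mathrm{GAP}(z)\ge\rho B|x_1-\rho|$.

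By Theorem 6.1, for large $k$ the anchor satisfies $r_1\in[\rho/2,2\rho]$ with probability at least $1/2$. Condition on such an anchor, and write $N=N_k$. Define $Z_s=W_{s,2}-W_{s,1}-s$. By (1), for $s\ge1$,
$$Z_s=\frac\beta{x_{s,1}}-\frac\beta{x_{s,2}}-2sx_{s,1}.\tag{20}$$
Thus $Z_N>0$ implies $x_{N,1}<\sqrt{\beta/(2N)}$, and hence a gap of at least $\rho^2B/2$ for large $k$. It suffices to prove $\Pr(Z_N>0)\ge cN^{-1-\gamma}$.

**A submartingale.** Let $\theta=1+\gamma/2$ and $f(Z)=Z_+^\theta$. We show that $(f(Z_s))_{s\ge1}$ is a submartingale. This is immediate at steps where $Z_s\le0$, so suppose $Z:=Z_s>0$. The next increment is
$$\chi=-2r_1+(\widehat G_{s+1,1}-\widehat G_{s+1,2})/\mu,$$
and $\mathbb E_s\chi\ge-(4+B/\mu)\rho$.

Require $4\rho\le B/(2\mu)$, and put $\lambda=\eta B/2$. With probability at least $x_{s,1}/4$, row 1 is sampled and pays $B$. In that case,
$$\chi\ge\frac B{2\mu x_{s,1}}\ge\lambda Z,$$
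where the second inequality uses (20).

The remainder $\psi(h)=f(Z+h)-f(Z)-f'(Z)h$ is nonnegative and convex, with $\psi(0)=0$. Hence $\psi(h)/h$ is nondecreasing for $h>0$. For $h\ge\lambda Z$, this gives
$$\psi(h)\ge c_\theta hZ^{\theta-1},\qquad c_\theta:=\frac{(1+\lambda)^\theta-1-\theta\lambda}{\lambda}>0.$$
Consequently,
$$\mathbb E_sf(Z_{s+1})-f(Z)\ge\Big(\frac{Bc_\theta}{8\mu}-\theta\Big(4+\frac B\mu\Big)\rho\Big)Z^{\theta-1}.$$
Fix $\rho$ so small that the right side is nonnegative.

Whichever row is sampled in the first round, one sign of the payoff gives $Z_1\ge B/\mu-4\rho\ge B/(2\mu)$. Hence $\mathbb Ef(Z_N)\ge\mathbb Ef(Z_1)\ge c$.

**Moments.** Let $Y_s=|Z_s|+2s+2\beta$. One of the two row probabilities is at least $1/2$, so (20) gives $\beta/x_{s,i}\le Y_s$ for both rows. Moreover, $Y_{s+1}\le Y_s+\chi'$, where $\chi'=4+\beta/x_{s,I}$ satisfies $\chi'\le3Y_s$ and $\mathbb E_s\chi'=4+2\beta$. For each integer $j\ge1$, it follows that
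$$\mathbb EY_{s+1}^j\le\mathbb EY_s^j+j\,4^{j-1}(4+2\beta)\,\mathbb EY_s^{j-1}.$$
Taking also $\rho\le1/4$, the restriction on the anchor bounds $Y_1$ by a constant. Induction on $j$ gives $\mathbb EY_N^j\le C_jN^j$.

For $j>\theta$, Hölder's inequality now yields
$$c\le\mathbb Ef(Z_N)\le\Pr(Z_N>0)^{1-\theta/j}\,(C_jN^j)^{\theta/j}.$$
Choose $j$ so large that $\theta/(1-\theta/j)\le1+\gamma$. Then $\Pr(Z_N>0)\ge cN^{-1-\gamma}\ge cT_k^{-1-\gamma}$. ∎
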